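\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\en}{en}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Kr}{Kr}

\title{Certifying exact solutions for quantitative model checking\\ in subquadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact reachability probabilities of a Markov decision process (MDP) of size $N$ can take $\Theta(N^2)$ bits to write down, and the usual certificates list them all. We show that an exact result can be checked in less time than it takes to read that list. Our checkers are randomized, have one-sided error, and need no hardness assumption.
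A checker that may send one random prime to the solver and receive one reply confirms, in nearly linear time, that a scheduler is optimal and that the worst-case probability equals a given rational number.
Without interaction, a certificate of $O(N\log N)$ bits can be checked by one run of state elimination modulo a small prime. Moreover, for every MDP with rational probabilities there is a certificate whose length and checking time are both $N^{3/2+o(1)}$.
For arbitrary rational linear programs of size $N$ in sparse encoding, we obtain nearly linear checking time with one challenge, and $\Ot(N^{7/4})$ without interaction.
The method combines floating-point approximations of all slacks with a single exact sum of squares.
\end{abstract}

\section{Introduction}

A quantitative model checker receives a Markov decision process (MDP) and a property such as ``the protocol ends in disagreement with probability at most $1/2$''. It decides the property by computing the maximum or minimum probability of reaching a set of states, usually in floating point. Exact answers can be recovered from such computations. Giro~\cite{Giro} showed that a scheduler found in floating point gives a basis from which an exact simplex solver can start. A similar approach is used for general linear programs (LPs)~\cite{ACDE}, and rational search~\cite{BMCSV} reconstructs the probabilities from their approximations.

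Giro proposed, as further work, to use the exact values in correctness certificates. Such certificates are now available~\cite{FJB,CQS}. They give one rational number per state or transition, and the checker substitutes these numbers into linear inequalities. This takes linearly many arithmetic operations, but the numbers are long. A model of size $N$ can force the list to have $\Theta(N^2)$ bits, even for the threshold $1/2$ (Example~\ref{ex:long}). Sending only the scheduler does not help, because evaluating it exactly produces the same list. Shorter numbers suffice when an error is allowed~\cite{AC}, but an approximation does not establish an exact value or a tie between two choices.

We show that the list is not needed. Our checkers are randomized. They always accept a correct result with its intended certificate, and they reject a wrong result with probability at least $1/2$, whatever they are told. The table gives the bounds of Theorems~\ref{thm:mdp} and~\ref{thm:lp}. Time is measured in bit operations, and $\Ot$ hides polylogarithmic factors.

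\begin{center}
\begin{tabular}{llll}
\hline
Problem & Interaction & Bits received & Checking time\\
\hline
MDP reachability & one challenge & $O(N\log N)$ & $\Ot(N)$\\
MDP reachability & none & $O(N\log N)$ & $\Ot(N+E)$\\
MDP reachability & none & $N^{3/2+o(1)}$ & $N^{3/2+o(1)}$\\
Linear programming & one challenge & $O(N\log N)$ & $\Ot(N)$\\
Linear programming & none & $\Ot(N^{7/4})$ & $\Ot(N^{7/4})$\\
\hline
\end{tabular}
\end{center}

Here $E$ is the number of arithmetic operations in one run of state elimination, so the second row is nearly linear for acyclic models and for bounded treewidth. The other rows assume nothing about the graph, the conditioning, or the time to absorption. To our knowledge these are the first non-interactive certificates for either problem that are unconditionally sound, have subquadratic length, and can be checked in subquadratic time. The results concern checking only; they do not make the solution faster to find.

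Equalities between long numbers can be tested modulo a random prime~\cite{Schoenhage}. Optimality, however, is a system of inequalities, and residues do not reveal signs. The core of our method replaces all the inequalities by one equality. The solver supplies a floating-point reciprocal of each non-zero slack, and the \emph{exact} sum of the squared relative errors of these reciprocals. If that sum is less than $1$, every sign is right. The sum is a single long number, and it can be tested modulo a prime.

The checker then needs the solution modulo that prime. It can ask for it, or compute it by elimination. We give a third way, which does not require the solver to know the prime. A sample of the carries produced when the solution is substituted into its equations allows the checker to construct a system with a \emph{short} integer solution that has the required residues.

Section~\ref{sec:prelim} reduces both problems to a statement about signs. Section~\ref{sec:method} presents the method and the theorems, and Section~\ref{sec:nonint} removes the interaction. The last section discusses related proof systems and open questions.

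\section{Preliminaries}\label{sec:prelim}

The size of a rational number is the bit length of its numerator plus that of its denominator. Only non-zero coefficients are listed in an input. Algorithms run on a random-access machine and use fast integer arithmetic.

\subsection{Markov decision processes}

An MDP has a finite set $S$ of states. Each state $s$ has a non-empty finite set $\en(s)$ of transitions, and each transition $\mu$ is a distribution on $S$ with rational probabilities. A scheduler $\eta$ chooses a transition $\eta(s)\in\en(s)$ for each $s$.

Fix a target set $U$ and one of the objectives $\max$ and $\min$. Let $v_s$ be the optimal probability of reaching $U$ from $s$. Some scheduler attains $v_s$ at all states at once, and we call it \emph{optimal}. The set $S^0=\{s: v_s=0\}$ can be computed from the graph in linear time~\cite{BK}. The states in $S^?=S\setminus(S^0\cup U)$ are the \emph{maybe} states.

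Slightly strengthening a notion from~\cite{Giro}, we call $\eta$ \emph{apt} if it reaches $U$ with positive probability from exactly the states outside $S^0$. Optimal schedulers are apt, and aptness is tested by one backward search. Let $P^\eta$ be the matrix whose row $s$ is $\eta(s)$ for $s\in S^?$ and zero otherwise. If $\eta$ is apt, the powers of $P^\eta$ tend to zero. Hence $I-P^\eta$ has a non-negative inverse, and the reachability probabilities under $\eta$ are the unique solution of
\begin{equation}\label{eq:chain}
(I-P^\eta)\,x=\one_U .
\end{equation}
The \emph{slack} of $\mu\in\en(s)$, for $s\in S^?$, is $x_s-\sum_t\mu(t)x_t$. The next lemma is the optimality test of~\cite{Giro}.

\begin{lemma}\label{lem:opt}
An apt scheduler is optimal if and only if all slacks are non-negative (for $\max$) or non-positive (for $\min$).
\end{lemma}
\begin{proof}
Consider $\max$. If $\eta$ is optimal then $x=v$, and the slacks are non-negative by the Bellman equations. Conversely, let the slacks be non-negative and let $\eta^*$ be optimal. Then $(I-P^{\eta^*})x\ge\one_U=(I-P^{\eta^*})v$, so $x\ge v$. Also $x\le v$ by the definition of $v$. For $\min$, reverse the inequalities.
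\end{proof}

\begin{definition}
A \emph{reachability claim} consists of an MDP, a target, an objective, a scheduler $\eta$, a rational $\theta$ and a map $\tau\colon S\to\{-1,0,1\}$. It is true if $\eta$ is optimal and $\sign(v_s-\theta)=\tau(s)$ for all $s$. Its size $N$ is the number of states and transitions plus the sizes of $\theta$ and of the non-zero probabilities.
\end{definition}

To certify the exact value of a state $s$, take $\theta=v_s$. By~\eqref{eq:minors} below, the size of this number is linear in that of the MDP. A user who has no interest in $\eta$ or in the other states can regard $\eta$ and $\tau$ as part of the certificate. Since $\tau$ covers all states, nested unbounded-until operators of PCTL amount to one claim each.

\begin{example}\label{ex:long}
Take a Markov chain with target $a_0$ and sink $b_0$. For $1\le i\le k$, the state $a_i$ moves to $a_{i-1}$ with probability $2/3$ and otherwise to $b_0$. The state $b_i$ moves to $b_{i-1}$ with probability $2/3$ and otherwise to $a_0$. The initial state chooses between $a_k$ and $b_k$ by a fair coin. The values of $a_i$ and $b_i$ are $(2/3)^i$ and $1-(2/3)^i$, and the initial value is $1/2$.

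The usual certificate for the upper bound $1/2$ is a vector $x$ with $(I-P^\eta)x\ge\one_U$ and initial entry at most $1/2$. It satisfies $x\ge v$, and equality at a maybe state forces equality at its successors. Thus $x=v$, which takes $\Theta(k^2)$ bits, while $N=\Theta(k)$.
\end{example}

\subsection{Linear programming}

An \emph{LP claim} asserts that a rational system $Cx\ge d$ has a solution. Its size $N$ is the number of variables and constraints plus the sizes of the non-zero coefficients.

This covers every outcome of linear programming. The optimal value of an LP is $\theta$ exactly when there are feasible primal and dual solutions of value $\theta$. Infeasibility is expressed by Farkas' lemma, and unboundedness by a feasible point and an improving ray. In each case the size of the claim is linear in the size of the LP and of $\theta$.

\subsection{Certificates and sign problems}

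A \emph{checker} is a randomized algorithm that reads a claim and a string, the \emph{certificate}, written by a solver. We require two properties.
\begin{itemize}
\item For each true claim, some certificate makes the checker accept with probability $1$.
\item For each false claim and each certificate, the checker accepts with probability at most $1/2$.
\end{itemize}
Bounds on length and time refer to the certificate in the first item. In a \emph{one-challenge protocol}, the checker reads the certificate, sends its random choices to the solver, and receives a reply. The second property must then hold however the solver replies.

Independent repetitions reduce the error exponentially. Uniform primes and residues are drawn by rejection sampling. If polylogarithmically many trials fail, the checker accepts. This adds less than $1/4$ to the error, and we do not mention it again.

\begin{definition}
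A \emph{sign problem} consists of integer matrices $A$ and $C$ of dimensions $n\times n$ and $r\times n$, integer vectors $b$ and $d$, and $\sigma\in\{-1,0,1\}^r$. It is true if $A$ is non-singular and
\[
\sign(y)=\sigma,\qquad\text{where } x=A^{-1}b,\quad y=Cx-d .
\]
Its size $L$ is $100+n+r+\sum_a\lceil\log_2(1+|a|)\rceil$, with $a$ ranging over the entries of $A,b,C,d$.
\end{definition}

Every minor of $\left(\begin{smallmatrix}A&b\\ C&d\end{smallmatrix}\right)$ is at most $\prod_a(1+|a|)\le 2^L$ in absolute value. If $A$ is non-singular and $\Delta=|\det A|$, the entries of $\Delta x$ and $\Delta y$ are such minors, up to sign. Therefore
\begin{equation}\label{eq:minors}
\Delta,\ \Delta x_j,\ \Delta y_i\quad\text{are integers of absolute value at most } 2^L .
\end{equation}

\begin{lemma}\label{lem:reduce}
Given a reachability or LP claim of size $N$ and a string of $O(N)$ bits, the checker can in time $\Ot(N)$ either reject or construct a sign problem of size $L=O(N)$. The claim is true if and only if some string leads to a true sign problem. For reachability claims, $A$ is always non-singular.
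\end{lemma}
\begin{proof}
We first allow rational entries. For a reachability claim, reject unless $\eta$ is apt. The equations are~\eqref{eq:chain} and $z=\theta$, for a new unknown $z$. The entries of $y$ are the differences $x_s-z$, with signs $\tau(s)$, and the slacks. The string says which slacks are zero, and the others get the sign required by Lemma~\ref{lem:opt}.

For an LP claim, the string selects equally many columns and rows of $C$ and gives $\sigma\in\{0,1\}^r$. The other variables are set to zero, and the selected rows, read as equations, form $Ax=b$. A true sign problem gives a solution of $Cx\ge d$. Conversely, a feasible system stays feasible when restricted to a maximal independent set of columns. It then has a vertex, which determines suitable rows and signs.

Finally we remove fractions. Each term $(a/a')x_j$ with $a'>1$ is replaced by a new \emph{auxiliary} unknown $t$, and the equation $a't-ax_j=0$ is added. A fractional constant is treated in the same way, with the equation $a't=a$. This increases the size by a constant factor. Eliminating the auxiliary unknowns restores the rational system, so non-singularity and the vector $y$ are preserved.
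\end{proof}

\section{A method for certifying exact solutions}\label{sec:method}

Fix a sign problem of size $L$, and put $h=1+\lceil\frac12\log_2L\rceil$ and $\Gamma=2^{L+h}$. A \emph{header} consists of
\begin{itemize}
\item an integer $D$ with $1\le D\le 2^L$;
\item for each $i$ with $\sigma_i\ne0$, an integer $w_i$ with $1\le w_i\le\Gamma$ and at most $h$ significant bits, written as a mantissa and an exponent;
\item an integer $Q$ with $0\le Q<\Gamma^2$.
\end{itemize}
It has $O(L\log L)$ bits. Each of our certificates begins with the string of Lemma~\ref{lem:reduce} and a header, and each checker runs the following test.

\begin{algorithm}[The modular test]\label{alg:test}\leavevmode
\begin{enumerate}
\item Reject unless the header has the form above.
\item Draw a uniformly random prime $p\le L^4$.
\item Obtain a vector $Z$ of $n$ residues modulo $p$, from any source.
\item Compute $Z'=CZ-Dd$, and accept if and only if, modulo $p$,
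\begin{equation}\label{eq:test}
AZ\equiv Db,\qquad Z'_i\equiv0\ \text{ whenever }\sigma_i=0,\qquad
\sum_{i:\sigma_i\ne0}(w_iZ'_i-\sigma_i\Gamma)^2\equiv Q .
\end{equation}
\end{enumerate}
\end{algorithm}

Apart from step~3, the test takes time $\Ot(L)$, since $w_i\bmod p$ is found by repeated squaring. Different implementations of step~3 give our results.

\begin{theorem}\label{thm:mdp}
Reachability claims of size $N$ have:
\begin{enumerate}
\item[(a)] a one-challenge protocol with $O(N\log N)$ bits of communication and checking time $\Ot(N)$. The challenge is a prime of $O(\log N)$ bits. A solver that knows the exact values needs time $\Ot(N^2)$;
\item[(b)] certificates of $O(N\log N)$ bits with checking time $\Ot(N+E)$. Here $E$ is the number of arithmetic operations used to solve~\eqref{eq:chain} by state elimination (Gaussian elimination with diagonal pivots), in an order chosen by the solver;
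\item[(c)] certificates with length and checking time $N^{3/2+o(1)}$.
\end{enumerate}
\end{theorem}

In (b), only the graph of the chain induced by $\eta$ matters. We can take $E=O(N)$ if it is acyclic apart from self-loops, $E=O(Nw^2)$ if it has treewidth $w$, and $E=O(N^{3/2})$ if it is planar~\cite{LRT}.

\begin{theorem}\label{thm:lp}
LP claims of size $N$ have:
\begin{enumerate}
\item[(a)] a one-challenge protocol with $O(N\log N)$ bits of communication and checking time $\Ot(N)$;
\item[(b)] certificates with length and checking time $\Ot(N^{7/4})$.
\end{enumerate}
\end{theorem}

The last item of each theorem is proved in Section~\ref{sec:nonint}. All items rest on the following two lemmas.

\begin{lemma}\label{lem:complete}
Suppose that the sign problem is true. Let $D$ be the least common denominator of the entries of $x$, and put $X=Dx$. There is a header containing $D$ such that, for every prime $p$, the vector $Z=X\bmod p$ satisfies~\eqref{eq:test}. This header can be computed from $x$ in time $\Ot(L^2)$.
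\end{lemma}
\begin{proof}
Since $D$ divides $\Delta$, the bounds~\eqref{eq:minors} also hold for $D$, $X$ and the integer vector $Dy=CX-Dd$. For $\sigma_i\ne0$ put $t_i=\Gamma/|Dy_i|$, so that $2^h\le t_i\le\Gamma$. Let $w_i$ be $t_i$ truncated to its $h$ leading binary digits. Then $0\le1-w_i/t_i<2^{1-h}$, and
\[
(w_iDy_i-\sigma_i\Gamma)^2=\Gamma^2(1-w_i/t_i)^2<4^{1-h}\Gamma^2\le\Gamma^2/L .
\]
Let $Q$ be the sum of these integers. There are at most $L$ of them, so $Q<\Gamma^2$. The three conditions in~\eqref{eq:test} now hold for $X$ over the integers. The computation uses $O(L)$ arithmetic and gcd operations on $O(L)$-bit numbers.
\end{proof}

\begin{lemma}\label{lem:sound}
Suppose that $A$ is non-singular and the sign problem is false. For each header, there are at most $8L$ primes $p$ for which some $Z$ satisfies~\eqref{eq:test}.
\end{lemma}
\begin{proof}
Put $Y=\Delta y$. Let $Z$ satisfy~\eqref{eq:test} modulo a prime $p$ that does not divide $\Delta$. The first congruence determines $Z$, and gives $\Delta Z'\equiv DY$. Fix an index $j$ with $\sign(y_j)\ne\sigma_j$.

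If $\sigma_j=0$, the second congruence shows that $p$ divides the non-zero integer $R=DY_j$.

If $\sigma_j\ne0$, multiply the third congruence by $\Delta^2$. It shows that $p$ divides
\[
R=\sum_{i:\sigma_i\ne0}(w_iDY_i-\sigma_i\Gamma\Delta)^2-Q\Delta^2 .
\]
Since $w_jD>0$ and $\sigma_jY_j\le0$, the term with index $j$ is at least $\Gamma^2\Delta^2$. As $Q<\Gamma^2$, we get $R>0$. By~\eqref{eq:minors}, $R\le L\,(2\Gamma4^L)^2\le2^{7L}$, where we use $L\ge100$.

In both cases $R$ does not depend on $p$ or $Z$. Every prime in question divides the non-zero integer $\Delta R$, whose absolute value is at most $2^{8L}$.
\end{proof}

There are at least $L^4/(4\ln L)\ge L^3$ primes up to $L^4$. So in the situation of Lemma~\ref{lem:sound} the test accepts with probability at most $8/L^2$, \emph{however $Z$ is obtained}.

\begin{proof}[Proof (of Theorem~\ref{thm:mdp}(a) and (b))]
For (a), the checker sends $p$ and the solver replies with $X\bmod p$. Lemmas~\ref{lem:reduce}--\ref{lem:sound} give the result.

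For (b), the certificate also contains the elimination order. The checker solves~\eqref{eq:chain} modulo $p$, computes $z$ and the auxiliary unknowns, and multiplies by $D$ to get $Z$. If a denominator or a pivot vanishes modulo $p$, it accepts. Otherwise $A$ is invertible modulo $p$, so for a true claim with its intended header we have $Z\equiv X$.

It remains to count the exceptional primes. The powers of every principal submatrix of $P^\eta$ tend to zero, so all principal minors of $I-P^\eta$ are non-zero. Multiply such a minor by the product of the denominators removed in Lemma~\ref{lem:reduce}. Up to sign, the result is a minor of $A$, hence a non-zero integer of absolute value at most $2^L$. An exceptional prime divides one of at most $L$ such integers, namely those of the leading minors in the given order, including the empty one. This adds at most $L^2/L^3$ to the error.
\end{proof}

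\begin{proof}[Proof (of Theorem~\ref{thm:lp}(a))]
Here we must also exclude a singular $A$, for which we use the test of~\cite{DK}. The certificate names a prime $q$ with $L^2<q\le L^4$ that does not divide $\det A$. Such a prime exists by~\eqref{eq:minors}. The checker verifies that $q$ is a prime in this range. Along with $p$ it sends a uniform $u\in\FF_q^n$, and it requires both $Z$ and a vector $u'$ with $Au'\equiv u\pmod q$. If $A$ is singular, then $u'$ exists with probability at most $1/q$. Otherwise Lemma~\ref{lem:sound} applies.
\end{proof}

\section{Certificates without interaction}\label{sec:nonint}

We now add to the certificate enough information to compute $X\bmod p$ for every $p\le L^4$. We call this information \emph{advice}. By Lemma~\ref{lem:sound}, the checker does not have to validate it: if a computation fails or exceeds its time bound, the checker rejects, and otherwise it tests the resulting vector. Thus we only analyse the intended advice for a true sign problem.

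\subsection{Carries}

Choose an integer $K\le L$, and put $\beta=2^K$ and $J=\lfloor L/K\rfloor+1$. Expand $X$ and $D$ in base $\beta$:
\[
X=\sum_{j<J}\beta^jX^{(j)},\qquad D=\sum_{j<J}\beta^jD^{(j)} .
\]
The digits of a negative entry are minus those of its absolute value. For a prime $p\le L^4$, let $\rho_j\in[0,p)$ be the residue of $\beta^j$, and define the integer vector
\begin{equation}\label{eq:short}
Z=\sum_{j<J}\rho_jX^{(j)} .
\end{equation}
Then $Z\equiv X\pmod p$ and $\norm{Z}_\infty\le2L^5\beta$. So the entries of $Z$ have only $K+O(\log L)$ bits.

\begin{lemma}\label{lem:carry}
There is advice of $\Ot(L^2/K)$ bits, independent of $p$, from which the integer vector $AZ$ can be computed in time $\Ot(L^2/K+LK)$.
\end{lemma}
\begin{proof}
The advice consists of the \emph{carries}
\[
c^{(j)}=\beta^{-j}\sum_{i<j}\beta^i\bigl(AX^{(i)}-D^{(i)}b\bigr),\qquad 0\le j\le J .
\]
The sum over all $i<J$ is $AX-Db=0$, and its terms with $i\ge j$ are divisible by $\beta^j$. Hence $c^{(j)}$ is an integer vector. The numbers formed by the $j$ lowest digits are less than $\beta^j$ in absolute value, so
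\[
|c^{(j)}_k|\le|b_k|+\sum_l|A_{kl}| .
\]
Each carry vector therefore takes $\Ot(L)$ bits. By definition, $AX^{(j)}=D^{(j)}b+\beta c^{(j+1)}-c^{(j)}$. Consequently
\[
AZ=\Bigl(\sum_j\rho_jD^{(j)}\Bigr)b+\beta\sum_j\rho_jc^{(j+1)}-\sum_j\rho_jc^{(j)} .
\]
The three sums take time $\Ot(JL)$, and combining them takes time $\Ot(LK)$.
\end{proof}

It remains to recover the short vector $Z$ from $AZ$. We do this in time $\Ot(KL^{3/2})$ for arbitrary matrices, and in time $KL^{1+o(1)}$ for Markov chains, with some further advice in each case.

\subsection{Arbitrary linear programs}

The next lemma is a version of the block projections of Eberly et al.~\cite{EGGSV}. We need only existence, for which there is a short proof.

\begin{lemma}\label{lem:inverse}
Let $q>L^2$ be a prime that does not divide $\det A$. There is a straight-line program over $\FF_q$ of length $O(L^{3/2})$ that maps $u$ to $A^{-1}u$.
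\end{lemma}
\begin{proof}
Put $k=\lceil\sqrt L\rceil$. Pad $A$ with an identity block so that it has order $k^2$, and permute its rows so that all leading principal minors are non-zero. Divide the coordinates into $k$ blocks of size $k$. Let $F_i$ be the span of the first $i$ blocks, and let $U_0$ be the $k^2\times k$ matrix that embeds the first block. Write
\[
\Kr_i(B)=(U_0,\,BU_0,\,\dots,\,B^{i-1}U_0).
\]

\emph{Choosing a preconditioner.} Let $R$ map block $j$ to block $j+1$ with a factor $\delta_j$, for $j<k$, and map the last block to zero. We work over the algebraic closure of $\FF_q$ and prove the following by induction on $i$: there are non-zero $\delta_1,\dots,\delta_{i-1}$ such that, when the other factors are zero, $\Kr_i(RA)$ has column space $F_i$.

For $i=1$ this is clear. For the step, let $R_t$ be obtained by setting $\delta_i=t$. The matrix $\Kr_{i+1}(R_tA)$ is obtained from
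\[
\bigl(U_0,\ R_1A\,\Kr_i(R_tA)\bigr)
\]
by multiplying the rows of block $i+1$ by $t$. The displayed matrix always has its columns in $F_{i+1}$. At $t=0$ its column space is $F_1+R_1AF_i$. This equals $F_{i+1}$, since the leading minor of order $ik$ is non-zero and $R_1$ shifts the first $i$ blocks and annihilates the rest. So the displayed matrix has full column rank for all but finitely many $t$, which completes the induction.

Now let $R=T\otimes I_k$, where $T$ is a tridiagonal matrix of indeterminates. By what we proved, applied to $A$ and to $A^\top$, the polynomial
\[
\det R\cdot\det\Kr_k(RA)\cdot\det\Kr_k(R^\top A^\top)
\]
is non-zero. Its degree is at most $k^3<q$, so we can fix $T$ over $\FF_q$ at which it does not vanish. Put $B=RA$ and $V_0=U_0^\top A$. The matrix with block rows $V_0B^i$, for $0\le i<k$, is $\Kr_k(R^\top A^\top)^\top A$, and so it is invertible.

\emph{Factoring the inverse.} Choose distinct $\alpha_1,\dots,\alpha_k,\gamma_1,\dots,\gamma_k\in\FF_q$, and put
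\[
\varphi_i(t)=\prod_{l\ne i}(t-\alpha_l),\qquad\psi_j(t)=\prod_{l\ne j}(t-\gamma_l).
\]
Let $\mathcal O$ have block rows $V_0\varphi_i(B)$, and let $\mathcal K$ have block columns $\psi_j(B)U_0$. Each family of polynomials is a basis of the polynomials of degree less than $k$. So $\mathcal O$, $\mathcal K$ and $H=\mathcal OB\mathcal K$ are invertible, and
\[
A^{-1}=\mathcal K\,H^{-1}\,\mathcal O\,R .
\]
A product with $\mathcal O$ or $\mathcal K$ needs $O(k)$ products with the sparse matrices $R$, $A$, $U_0$, $V_0$, using Horner's rule for $\mathcal K$, and a change of polynomial basis. This takes $O(kL+k^3)$ operations.

Put $\Lambda_\alpha=\diag(\alpha)\otimes I_k$ and $\Lambda_\gamma=\diag(\gamma)\otimes I_k$. The polynomial $(t-\alpha_i)\varphi_i(t)$ does not depend on $i$, so $\mathcal OB-\Lambda_\alpha\mathcal O$ has rank at most $k$. The same holds for $B\mathcal K-\mathcal K\Lambda_\gamma$. Hence $\Lambda_\alpha H-H\Lambda_\gamma$ has rank at most $2k$, and so does $H^{-1}\Lambda_\alpha-\Lambda_\gamma H^{-1}$. Thus there are $k\times2k$ matrices $G_j$ and $2k\times k$ matrices $W_i$ such that, in blocks,
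\[
(H^{-1}u)_j=G_j\sum_i\frac{W_iu_i}{\alpha_i-\gamma_j} .
\]
Evaluating this formula for all $j$ takes $O(k^3)$ operations.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:lp}(b))]
Take $K=\lceil L^{1/4}\rceil$. The certificate contains the header, the carries, a prime $q$ as in part~(a), and the program $\mathcal P$ of Lemma~\ref{lem:inverse}. The checker verifies $q$ and tests $A\mathcal P(u)\equiv u\pmod q$ for a uniform $u$. A singular $A$ passes with probability at most $1/q$.

Next it draws $p$, computes $g_0=AZ$ by Lemma~\ref{lem:carry}, and applies Dixon's lifting~\cite{Dixon}:
\[
z_i=\mathcal P(g_i\bmod q)\in\{0,\dots,q-1\}^n,\qquad g_{i+1}=(g_i-Az_i)/q .
\]
After $l$ steps, $A\sum_{i<l}q^iz_i\equiv AZ\pmod{q^l}$, and hence $\sum_{i<l}q^iz_i\equiv Z\pmod{q^l}$. This determines $Z$ once $q^l>4L^5\beta$, that is, after $O(K)$ steps. Each $g_i$ has $\Ot(LK)$ bits, so a step takes time $\Ot(L^{3/2}+LK)$. The total is $\Ot(L^2/K+KL^{3/2})=\Ot(L^{7/4})$, which also bounds the length of the certificate.
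\end{proof}

\subsection{Markov decision processes}

For a Markov chain we recover $Z$ numerically. The difficulty is that the expected time to absorption can be exponential in $L$. We first show how to solve the equations of a chain, in suitable coordinates, at almost linear cost per digit. Then we reduce the number of digits needed to $O(K)$. Real numbers in the advice are rounded to the working precision.

A \emph{circulation} is a connected directed multigraph with positive arc weights $f_a$, in which the incoming and outgoing weights agree at every vertex. One vertex is called $0$. The \emph{Laplacian} $\Lap$ is indexed by the other vertices and is defined by
\[
y^\top\Lap x=\sum_{a=(u,v)}f_a\,y_u(x_u-x_v),\qquad\text{with }x_0=y_0=0 .
\]
Reversing all arcs transposes $\Lap$. Also $x^\top\Lap x=\frac12\sum_af_a(x_u-x_v)^2$, so $\Lap$ is non-singular.

A circulation with $m$ arcs is a sum of at most $m$ weighted cycles. To \emph{trim at $\delta$} is to delete the cycles of weight less than $\delta$. This changes each weight by less than $m\delta$, and every remaining arc has weight at least $\delta$. We use the following sparsification theorem.

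\begin{fact}[Cohen et al.\ {\cite[Section 3]{CKPPRSV}}]\label{fact:sparse}
Let a circulation have $n$ vertices, and let $\varrho$ be the ratio of its largest to its smallest weight. For $0<\varepsilon<1$ there is a circulation with the same vertices and weighted degrees, and with $n\varepsilon^{-2}\log^{O(1)}(n\varrho/\varepsilon)$ arcs, whose Laplacian $\widetilde\Lap$ satisfies
\[
|y^\top(\Lap-\widetilde\Lap)x|\le\varepsilon\,(x^\top\Lap x)^{1/2}(y^\top\Lap y)^{1/2}\qquad\text{for all }x,y .
\]
\end{fact}

The next lemma is the solver of~\cite[Section 4]{CKPPRSV}, with its preprocessing supplied as advice. We include the argument because we need a bound in bit operations.

\begin{lemma}\label{lem:base}
Fix a constant $c$. Let a circulation have $m\le3L$ arcs, with weights in $[L^{-c},L^c]$. With $mL^{o(1)}$ bits of advice, one can compute $\Lap^{-1}u$ to within $L^{-c}$ in time $mL^{o(1)}$, for any $u$ with $\norm{u}_\infty\le1$.
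\end{lemma}
\begin{proof}
Let $\pi$ be the vector of weighted out-degrees, including vertex $0$. To a circulation with these degrees and weight matrix $F$ we associate
\[
W=\diag(\pi)^{-1/2}F\diag(\pi)^{-1/2},\qquad M=I-W .
\]
The matrices $W$ that arise are the non-negative ones such that $W$ and $W^\top$ fix $\sqrt\pi$. They have Euclidean norm $1$, and are closed under products and convex combinations. We work on the orthogonal complement of $\sqrt\pi$. Write $\norm{x}_M^2=x^\top Mx$, and let $\lambda(M)$ be its minimum over unit vectors. For the given circulation $M_0$, connectivity and the bounds on the weights give $\lambda(M_0)\ge L^{-O(1)}$. After extending $u$ to have sum zero and rescaling, it suffices to invert $M_0$ with a sufficiently small inverse-polynomial error.

\emph{The chain.} Put $t=\lceil\sqrt{\log_2L}\rceil$ and $\varepsilon=3^{-t}/12$. Given $M_i$, let
\[
R_i=I-\tfrac34M_i,\qquad M_i'=I-R_i^2=\tfrac32M_i-\tfrac9{16}M_i^2 .
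\]
Both $\norm{M_ix}^2$ and $\norm{M_i^\top x}^2$ are at most $2\norm{x}_{M_i}^2$. Therefore
\begin{equation}\label{eq:norms}
\tfrac38\norm{x}_{M_i}^2\le\norm{x}_{M_i'}^2\le\tfrac{21}8\norm{x}_{M_i}^2 .
\end{equation}
Choose $M_{i+1}$ with $mL^{o(1)}$ non-zero entries such that
\[
|y^\top(M_{i+1}-M_i')x|\le\varepsilon\norm{x}_{M_i'}\norm{y}_{M_i'} .
\]
For this, trim the circulation of $R_i^2$ at a sufficiently small inverse polynomial, apply Fact~\ref{fact:sparse} with error $\varepsilon/3$, and restore the degrees by self-loops. The trimming is negligible because $\lambda(M_i')\ge L^{-O(1)}$, which follows inductively from the next estimate.

Let $H$ be the symmetric part of $R_i$. Then $x^\top R_i^2x\le\norm{Hx}^2$, and the eigenvalues of $H$ lie in $[-\frac12,1-\frac34\lambda(M_i)]$. It follows that $\lambda(M_{i+1})\ge\min\{\frac18,\frac54\lambda(M_i)\}$. We stop at a level $l=O(\log L)$ with $\lambda(M_l)\ge\frac18$.

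\emph{The solver.} Call $B$ a $\delta$-inverse at level $i$ if $I-BM_i$ has operator norm at most $\delta$ with respect to $\norm{\cdot}_{M_i}$. Then $j$ steps of Richardson iteration, each using $B$ and $M_i$ once, give a $\delta^j$-inverse. At level $l$ we have $\norm{(I-M_l/2)x}^2\le\frac{15}{16}\norm{x}^2$, and the two norms agree up to a constant factor. So $O(t)$ steps give an $\varepsilon$-inverse.

Let $B$ be a $\delta$-inverse at level $i+1$, with $\delta\le1$, and put $B'=\frac34B(I+R_i)$. Then $B'M_i=BM_i'$, and
\[
I-B'M_i=(I-BM_{i+1})+BM_{i+1}\cdot M_{i+1}^{-1}(M_{i+1}-M_i') .
\]
For $z=M_{i+1}^{-1}(M_{i+1}-M_i')x$ we have
\[
\norm{z}_{M_{i+1}}^2=z^\top(M_{i+1}-M_i')x\le\tfrac{\varepsilon}{1-\varepsilon}\norm{z}_{M_{i+1}}\norm{x}_{M_{i+1}} .
\]
So $I-B'M_i$ has norm at most $\delta+3\varepsilon$ at level $i+1$. By~\eqref{eq:norms}, passing to the norm of level $i$ costs a factor of at most $3$. Thus $B'$ is a $(3\delta+9\varepsilon)$-inverse at level $i$.

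After $t$ levels, an $\varepsilon$-inverse has become a $\frac12$-inverse, and $O(t)$ Richardson steps restore the error $\varepsilon$. Repeating this, and ending with $O(\log L)$ Richardson steps at level $0$, gives a fixed sequence of
\[
s=O(t)^{\,l/t+2}\cdot O(\log L)=L^{o(1)}
\]
vector operations. Each is a sum of two earlier vectors, or a product with a matrix of norm at most $2$ having $mL^{o(1)}$ non-zero entries. Magnitudes and rounding errors grow by at most a constant factor per operation. So $O(s+\log L)$ bits per number suffice. The advice consists of $\pi$ and the matrices $M_i$.
\end{proof}

Now let the weights be arbitrary. Take a maximum-weight spanning tree of the circulation, ignoring directions, and root it at $0$. For a tree arc $e$, let $\one_e$ be the indicator vector of the vertices below $e$. No arc crossing this cut is heavier than $e$. Let $\Theta$ be the matrix with columns $\one_e/\sqrt{f_e}$, and put
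\[
G=\Theta^\top\Lap\,\Theta .
\]
The \emph{level} of an arc $a$ is $\ell_a=\frac12\log_2f_a$. For a set $I$ of tree arcs, let $G_I$ be the principal submatrix of $G$ indexed by $I$.

\begin{lemma}\label{lem:decay}
If the circulation has $m$ arcs, then for all $I$ and all $e,e'\in I$,
\[
|G_{ee'}|\le m\,2^{-|\ell_e-\ell_{e'}|},\qquad|(G_I^{-1})_{ee'}|\le2^{-|\ell_e-\ell_{e'}|} .
\]
\end{lemma}
\begin{proof}
Only arcs crossing the cut of $e'$ contribute to $\one_e^\top\Lap\one_{e'}$, so this number is at most $mf_{e'}$ in absolute value. Reversing the arcs gives the bound $mf_e$. This proves the first inequality.

The matrix $G_I$ is the matrix $G$ of the circulation obtained by contracting the tree arcs outside $I$. So it suffices to prove the second inequality for $G$. Let $\chi_e$ be the vector with $1$ at the lower end of $e$ and $-1$ at the upper end, omitting vertex $0$. The rows of $\Theta^{-1}$ are $\sqrt{f_e}\,\chi_e^\top$. Hence
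\[
(G^{-1})_{ee'}=\sqrt{f_ef_{e'}}\;\chi_e^\top x,\qquad\text{where }\Lap x=\chi_{e'} .
\]
For every vertex set $V'$ we have
\[
\sum_{a=(u,v),\ u\in V'}f_a(x_u-x_v)\le1 .
\]
Indeed, if $0\notin V'$ the sum is $\one_{V'}^\top\chi_{e'}$. Otherwise it is minus the sum for the complement, because the sum over all arcs is zero.

Take $V'=\{u:x_u>t\}$, and subtract the identity $\sum_af_a\bigl((x_u-t)^+-(x_v-t)^+\bigr)=0$, which holds in every circulation. What remains is
\[
\sum_{a=(u,v)\text{ crossing }V'}f_a\,|x_v-t|\le1 .
\]
For $e=(u,v)$ with $x_u\ne x_v$, let $t$ tend to $x_u$ from between $x_u$ and $x_v$. We obtain $f_e|\chi_e^\top x|\le1$, and so $|(G^{-1})_{ee'}|\le\sqrt{f_{e'}/f_e}$. Reversing the arcs gives the same bound with $e$ and $e'$ exchanged.
\end{proof}

\begin{lemma}\label{lem:solve}
Let a circulation have at most $3L$ arcs, and let $2\le k=O(L)$. With $kL^{1+o(1)}$ bits of advice, one can find $\xi$ with $\norm{G\xi-u}_\infty\le2^{-k}$ in time $kL^{1+o(1)}$, for any $u$ with $\norm{u}_\infty\le1$.
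\end{lemma}
\begin{proof}
\emph{Windows.} Let $\omega$ be at least a sufficiently large multiple of $\log L$. Let $B_j$ be the set of tree arcs with level in $[j\omega,(j+1)\omega)$. For non-empty $B_j$ put $I_j=B_{j-1}\cup B_j\cup B_{j+1}$. Write $u=\sum_ju_j$ with $u_j$ supported on $B_j$. We claim that
\begin{equation}\label{eq:windows}
Gu\approx\sum_jG_{I_j}u_j,\qquad G^{-1}u\approx\sum_jG_{I_j}^{-1}u_j ,
\end{equation}
where vectors are padded with zeros and the errors are at most $L^{O(1)}2^{-\omega}$. Here and below, the exponent of $L$ in error bounds is an absolute constant.

The first approximation follows from Lemma~\ref{lem:decay}, since arcs in $B_j$ and tree arcs outside $I_j$ differ in level by at least $\omega$. For the second, consider $G(G_{I_j}^{-1}u_j)-u_j$. It vanishes on $I_j$. At $e\notin I_j$ it is a sum of terms $G_{ee'}(G_{I_j}^{-1})_{e'e''}u_{e''}$ with $e''\in B_j$. By Lemma~\ref{lem:decay} and the triangle inequality for levels, each term is at most $3L\,2^{-\omega}$ in absolute value. The entries of $G^{-1}$ are at most $1$ in absolute value, so the claim follows.

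To represent $G_{I_j}$, contract the tree arcs outside $I_j$, delete loops, and divide all weights by $4^{(j-1)\omega}$. This leaves $G_{I_j}$ unchanged. All weights are now less than $4^{3\omega}$, and those of tree arcs are at least $1$. Trim at $4^{-\omega}$, which leaves the graph connected. In the product defining $G_{I_j}$, replace the Laplacian by the trimmed one. This changes $G_{I_j}$, and hence also its inverse, by at most $L^{O(1)}4^{-\omega}$.

An arc that survives had original level in $[(j-2)\omega,(j+2)\omega)$. So each arc survives for at most four values of $j$, and the trimmed circulations have $O(L)$ arcs in total. We give them and their trees as advice.

\emph{Multiplying by $G$.} A product with $\Theta$ or $\Theta^\top$ needs one pass over the tree, and a product with a Laplacian needs one pass over the arcs. Within a window, $O(\omega)$ bits per number suffice. Taking $\omega=k+O(\log L)$ in~\eqref{eq:windows}, we can compute $Gu$ to within $2^{-k}$ in time $\Ot(Lk)$, with $\Ot(Lk)$ bits of advice.

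\emph{The case $k=2$.} Take $\omega=\Theta(\log L)$. The trimmed circulations have polynomially bounded weights, so Lemma~\ref{lem:base} applies to each of them. The inverse of the matrix $\Theta$ of a window is sparse and has polynomially bounded entries. By~\eqref{eq:windows}, we obtain $G^{-1}u$ with an arbitrarily small inverse-polynomial error in time $L^{1+o(1)}$. Since $\norm{G}_\infty\le9L^2$, this settles $k=2$.

\emph{From $k$ to $2k-1$.} Find $\xi_1$ for $u$ with precision $k$. Its entries are $O(L)$, by Lemma~\ref{lem:decay}. Compute a vector $u'$ within $2^{-2k}$ of $u-G\xi_1$, and clip its entries to $[-2^{-k},2^{-k}]$. Find $\xi_2$ for $2^ku'$ with precision $k$. Then $\xi=\xi_1+2^{-k}\xi_2$ has residual at most $2^{-2k}+2^{-2k}$.

A call with precision $k$ reads and writes $O(k+\log L)$ bits per entry. The running time therefore satisfies $T(2k-1)\le2T(k)+\Ot(Lk)$, which gives $T(k)\le kL^{1+o(1)}$. The advice covers the $O(\log L)$ precisions $2^i+1$ that occur.
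\end{proof}

We return to the chain of an apt scheduler $\eta$. The last lemma shows that fixing the values of a few states limits the time to absorption.

\begin{lemma}\label{lem:anchor}
There is a set of at most $L/K$ maybe states, the \emph{anchors}, with the following property. If $V$ is the set of the other maybe states and $P_V$ is the restriction of $P^\eta$ to $V$, then every row of $(I-P_V)^{-1}$ sums to at most $L2^K$.
\end{lemma}
\begin{proof}
For each maybe state choose as parent its successor on a path to $U$, under $\eta$, with the fewest steps. Give the edge to the parent the length $\log_2(1/p_s)$, where $p_s$ is its probability. The denominators of these probabilities are entries of $A$, unless they are $1$. So the lengths sum to at most $L$. The depth of a state is the total length of its parent path to $U$.

Choose $t$ uniformly in $[0,K)$. Make $s$ an anchor if $t+K\ZZ$ meets the half-open interval from the depth of its parent to its own depth. The expected number of anchors is at most $L/K$, and we fix a $t$ for which this bound holds.

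From a state in $V$, follow parents until $V$ is left. The intervals traversed are consecutive and avoid $t+K\ZZ$, so their total length is at most $K$. Hence the chain leaves $V$ within $L$ steps with probability at least $2^{-K}$, from every state of $V$. The expected number of steps in $V$ is therefore at most $L2^K$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:mdp}(c))]
Take $K=\lceil\sqrt L\rceil$. The certificate contains the header, the carries, and the integers $X_s$ for all anchors $s$. This takes $\Ot(L^2/K)$ bits. The checker draws $p$, computes $AZ$ by Lemma~\ref{lem:carry}, and computes $Z_s$ at the anchors from~\eqref{eq:short}.

Eliminating the auxiliary unknowns from the equations with right-hand side $AZ$ gives the rational system of Lemma~\ref{lem:reduce}, with a new right-hand side. This directly determines the coordinate of $z$ and those of the states outside $S^?$. Moving all known terms to the right leaves
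\[
(I-P_V)Z_V=u .
\]
The entries of $u$ are at most $2^{O(K)}$ in absolute value, and can be computed with $O(K)$ fractional bits in total time $\Ot(LK)$.

Let $\pi^\top=\one^\top(I-P_V)^{-1}$. By Lemma~\ref{lem:anchor}, $1\le\pi_s\le L^22^K$. Define a graph on $V\cup\{0\}$ by the weights
\[
f_{(s,t)}=\pi_sP_V(s,t),\qquad f_{(s,0)}=\pi_s\Bigl(1-\sum_{t\in V}P_V(s,t)\Bigr),\qquad f_{(0,s)}=1 ,
\]
omitting arcs of weight zero. Since $\pi^\top=\one^\top+\pi^\top P_V$, this is a circulation. It has at most $3L$ arcs, and its Laplacian is $\diag(\pi)(I-P_V)$. Every cut is crossed by an arc of weight $1$, so the tree arcs have weights between $1$ and $2^{O(K)}$. We have
\[
Z_V=\Theta\,G^{-1}\,\Theta^\top\diag(\pi)\,u ,
\]
and all factors have norm at most $2^{O(K)}$. So precision $O(K)$ in each step determines $Z_V$ to within $1/4$.

The certificate contains $\pi$, the tree and its weights to this precision, together with the advice of Lemma~\ref{lem:solve} for a suitable $k=O(K)$. The checker scales the right-hand side by a power of two, applies that lemma, and rounds to integers. This gives $Z_V$ in time $KL^{1+o(1)}$. Each auxiliary coordinate then follows by one exact division, and the checker completes Algorithm~\ref{alg:test} with $Z\bmod p$.

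The length and the time are $\Ot(L^2/K)+KL^{1+o(1)}=L^{3/2+o(1)}$. True claims are accepted by Lemma~\ref{lem:complete}, and false ones are rejected by Lemmas~\ref{lem:reduce} and~\ref{lem:sound}.
\end{proof}

\section{Discussion and further work}

\noindent\textbf{Certificates versus general proof systems.}~Once a scheduler or a basis is given, its optimality can be decided by uniform circuits of polylogarithmic depth. The protocol of Goldwasser, Kalai and Rothblum~\cite{GKR} therefore already gives a checker with nearly linear running time. It uses polylogarithmically many rounds, and its prover works on the whole circuit. Our protocol uses one challenge, and for MDPs the solver's additional work is nearly linear in the worst-case length of the solution. That general protocol does not give the non-interactive bounds. These are Merlin--Arthur proofs, in the fine-grained sense studied by Williams~\cite{Williams}.

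\medskip\noindent\textbf{Certificates in linear algebra.}~Dumas and Kaltofen~\cite{DK} give essentially optimal interactive certificates for algebraic invariants such as the rank of a sparse matrix. Dumas, Kaltofen and Thom\'e~\cite{DKT} verify Krylov sequences from checkpoints. Our carries play a similar role over the integers, and are related to the residues in Storjohann's high-order lifting~\cite{Storjohann}. Controlling all coordinates of a vector through its Euclidean norm is familiar from lattice-based proof systems~\cite{LNP}. The reduction of widely varying weights to polynomially bounded ones also appears, in a different form, in~\cite{CKPPRSV}. What we add is the exact checksum of floating-point reciprocals, which reduces all signs to one congruence, and the recovery of the solution modulo a prime that the solver never sees.

\medskip\noindent\textbf{Complexity.}~The bounds with one challenge are optimal up to logarithmic factors, since the checker must read the model. We prove no lower bound for the exponents $3/2$ and $7/4$. Theorems~\ref{thm:mdp}(c) and~\ref{thm:lp}(b) assert that certificates exist, and we have not analysed the cost of producing their advice.

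\medskip\noindent\textbf{Further work.}~We do not know whether every MDP has non-interactive certificates with nearly linear checking time, or whether a deterministic checker can be subquadratic. We have not implemented the method. Algorithm~\ref{alg:test} seems the natural starting point for a formally verified checker, since its soundness depends only on Lemmas~\ref{lem:opt}, \ref{lem:reduce} and~\ref{lem:sound}, and all the numerical work stays outside the trusted code.

\end{document}
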